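# An internal model principle for discrete-time recurrent neural networks with tanh and linear neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a discrete-time control system built from recurrent neural networks (RNNs) with tanh and linear neurons has zero steady-state error. For incrementally input-to-state stable (δISS) loops, a necessary and sufficient algebraic condition is derived, both for an open set of constant references and for a single quasi-periodic reference. Two limitations are then proved for aperiodic sums of sinusoids, assuming only that the closed-loop trajectory is bounded. If the plant output is read from tanh neurons alone, no controller of the class tracks such a reference. For any plant of the class whose tanh neurons are excited by the reference, each controller fails for almost all output weights. For constant references, the design problem is solved for square plants with measured state that linear state feedback makes exponentially δISS. An RNN controller achieving global exponential δISS and robust zero steady-state error exists if and only if Davison's rank condition holds uniformly over the equilibria.

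## I. Introduction

Recurrent neural networks (RNNs) serve both as plant models and as controllers. Two properties are usually required of the resulting loop. The first is incremental input-to-state stability (δISS), which makes the long-run behaviour independent of the initialization. The second is that the tracking error vanishes.

D'Amico, La Bella, and Farina [1] introduced a class of RNNs that mixes linear and nonlinear neurons and is closed under interconnection, and they gave a matrix inequality ensuring its δISS. They also found that the two requirements can conflict: a loop with an explicit integrator is never δISS if a plant output is bounded [1, Proposition 15]. They indicated two possible remedies, namely linear neurons in the plant model and feedforward compensators, and left the design of the latter open.

This raises a more basic question: which references can an RNN control system track exactly, and by what mechanism? Approximation theorems do not answer it, because they concern small errors rather than zero error. This paper addresses the question for networks with tanh and linear neurons, with no restriction on the size or architecture of the controller.

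### A. State of the art and contribution

For linear systems, the answer is given by the internal model principle [2] and by Davison's rank condition [3]. The nonlinear theory starts from the regulator equations [4]. Linear internal models are tied to steady-state inputs with finitely many harmonics [5], whereas continuous nonlinear regulators exist under broad assumptions [6]. The closest negative result is [7], where smooth finite-dimensional regulators are shown, in continuous time, to be in general not robust to unstructured perturbations. Such perturbations form an infinite-dimensional family, so that result does not cover an uncertain weight.

For constant references, sufficient conditions are available through low-gain integral control [8], recently developed for contracting RNNs in [9]. They are also available through internal model control of networks built to have a stable dynamic inverse [10]. The internal model principle has been used to interpret prediction by reservoirs in [11].

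Our contributions are the following.

1. We prove an independence theorem for the neuron signals along a single recurrent trajectory (Theorem 2). It needs no stability, no genericity of the weights, and no smoothness of the steady state.
2. We characterize zero steady-state error in δISS loops, for quasi-periodic references and for open sets of constant references (Theorem 3). The obstruction in [1, Proposition 15] then extends to every controller of the class, feedforward compensators included.
3. We show that, along bounded trajectories, aperiodic sums of sinusoids cannot be tracked by outputs read from tanh neurons alone (Theorem 4). They cannot be tracked robustly by any plant whose tanh neurons they excite (Theorem 5).
4. We give a necessary and sufficient condition for combining exponential δISS with offset-free tracking, for square plants with measured state that linear state feedback makes exponentially δISS (Theorem 6). Neither a monotone static characteristic nor a stable dynamic inverse is assumed.

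Linear independence of neurons is a classical tool in identifiability [12]–[15], where the input can be varied freely. The pole argument in Lemma 2 is in that tradition. In the tracking problem only one trajectory may be available, and we combine its recurrence with a theorem of Ax [16]. The controller of Theorem 6 borrows the disturbance estimate and the target equation of offset-free predictive control [17].

### B. Paper outline

Section II defines the systems. Section III proves the independence theorem, and Section IV derives the internal model principle. Sections V and VI deal with aperiodic and constant references, respectively. An example is worked out in Section VII, and Section VIII concludes. Auxiliary proofs are in the Appendix.

### C. Notation and basic definitions

We write $x^+$ for $x(k+1)$ and $\sigma$ for the forward shift. The function $\tanh$ acts entrywise. "Analytic" means real-analytic, with complex values allowed, and manifolds are embedded. Transcendence degrees, denoted $\operatorname{trdeg}$, are taken over $\mathbb C$. In estimates, $c$ is a constant that may change from line to line.

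**Definition 1.** A system $x^+=F(x,u)$ is *δISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all pairs of solutions satisfy
$$\|x_1(k)-x_2(k)\|\le\beta(\|x_1(0)-x_2(0)\|,k)+\gamma(\|u_1-u_2\|_\infty).$$
It is *exponentially δISS* if one can take $\beta(s,k)=c\rho^ks$ and $\gamma(s)=cs$, with $\rho<1$.

**Definition 2.** A sequence is *harmonic* if it is a finite sum $r(k)=\sum_\lambda r_\lambda\lambda^k$ with $|\lambda|=1$. Its *frequencies* are the $\lambda$ with $r_\lambda\ne0$. It is *aperiodic* if some frequency is not a root of unity. It is *quasi-periodic* if $r(k)=\varrho(k\omega)$, where $\varrho$ is a trigonometric polynomial on a torus in which $\{k\omega\}_{k\ge0}$ is dense.

For instance, $\cos(\omega k)$ is both aperiodic and quasi-periodic when $\omega/\pi$ is irrational.

**Definition 3.** A nonempty compact set $Y$ is *minimal* for a continuous map $T$ if $T(Y)\subseteq Y$ and every forward orbit in $Y$ is dense in $Y$.

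A minimal set satisfies $T(Y)=Y$, and the limit set of any bounded orbit contains one. We will use the following result.

**Theorem 1 (Ax [16]).** Let $\psi_1,\dots,\psi_d$ be analytic functions on a connected analytic manifold, linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}\,\mathbb C(\psi_1,\dots,\psi_d,e^{\psi_1},\dots,e^{\psi_d})\ \ge\ d+\operatorname{rank}(\partial\psi),$$
where $\operatorname{rank}(\partial\psi)$ is the generic rank of their Jacobian matrix.

## II. Problem statement

We consider the class of [1], with the biases written explicitly:
$$x^+=f(Ax+Bu+b),\qquad y=Cx+Du+b_y,\qquad f_i\in\{\mathrm{id},\tanh\}.\tag{1}$$
Logistic neurons reduce to this form by an affine change of variables. Let $\xi$ collect the linear neurons and $\tau\in\mathbb R^\nu$ the tanh neurons. The state equation becomes
$$\begin{aligned}\xi^+&=A_{11}\xi+A_{12}\tau+B_1u+b_1,\\ \tau^+&=\tanh v,\qquad v=A_{21}\xi+A_{22}\tau+B_2u+b_2.\end{aligned}\tag{2}$$

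The *plant* is a strictly proper system in class (1),
$$x_s^+=f_s(A_sx_s+B_su_s+b_s),\qquad y_s=C_sx_s=C_1\xi_s+C_2\tau_s\in\mathbb R^l,\tag{3}$$
with $\nu_s$ tanh neurons. A *controller* is any system in class (1) with input $(r,x_s,y_s)$ and output $u_s$, where $r$ is the reference. This covers state and error feedback, integrators, observers, feedforward compensators, and their combinations. The closed loop is again in class (1), with input $r$ and output $e=r-y_s$.

Some results hold for a larger class.

**Definition 4.** A *gated network* is a system $x^+=T(x,u)$ for which there is a real vector-valued analytic function $v(x,u)$ such that all entries of $T$ and $v$ are polynomials in $x$, $u$, and $\tanh v(x,u)$.

Besides (1), this class contains multi-layer networks, gated recurrent units, long short-term memory (LSTM) networks, and their interconnections without algebraic loops.

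The next two propositions collect the consequences of δISS that we need. Their proofs are in the Appendix.

**Proposition 1.** If (2) is δISS, then $A_{11}$ is Schur stable. Moreover, every bounded input on $\mathbb Z$ admits exactly one bounded solution on $\mathbb Z$, called the *steady state*. It attracts all solutions and depends continuously on the input in the supremum norm.

**Proposition 2.** For globally Lipschitz $C^1$ systems $x^+=F(x,u)$ that are exponentially δISS, the following hold.

1. A series connection of two such systems through an affine map is exponentially δISS.
2. For constant $u$ there is a unique equilibrium $x^*(u)$. It is Lipschitz in $u$, analytic if $F$ is, and satisfies $\|x-x^*(u)\|\le c\|x-F(x,u)\|$ for all $x$ and $u$.
3. If $F$ is in class (1), then $F+\Delta$ is exponentially δISS whenever the $C^1$ map $\Delta$ and its derivative are uniformly small enough.

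## III. An independence theorem for the neurons of RNNs

Two auxiliary results are needed, both proved in the Appendix. The first replaces an arbitrary set by an analytic manifold.

**Lemma 1.** For every nonempty $Y\subseteq\mathbb R^n$ there are a connected analytic manifold $\mathcal M$ and a nonempty relatively open subset $Y_0$ of $Y$, with $Y_0\subseteq\mathcal M$, having the following property. An analytic function on $\mathcal M$ that vanishes on a nonempty relatively open subset of $Y_0$ vanishes on $\mathcal M$.

**Lemma 2.** Let $\mathbb K\supseteq\mathbb C$ be a subfield of the fraction field of the analytic functions on a connected manifold. Let $\psi_1,\dots,\psi_d$ be real-valued analytic functions whose exponentials are algebraically independent over $\mathbb K$. Consider finitely many functions $v_\alpha$, each a rational combination of the $\psi_b$ plus a real constant.

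- (a) A complex polynomial in the $\tanh v_\alpha$ that belongs to $\mathbb K$ is constant.
- (b) If the $v_\alpha$ are nonconstant and pairwise distinct up to sign, then $1$ and the $\tanh v_\alpha$ are linearly independent over $\mathbb C$.

A harmonic input can be generated by additional linear neurons, so it suffices to state the main tool for autonomous networks.

**Theorem 2.** Let $Y$ be a minimal set of an autonomous gated network $x^+=T(x)$. There exist $\bar x\in Y$ and $N\ge1$ such that the sampled neuron signals
$$t_{ik}=\big(\tanh v_i(T^{k+jN}\bar x)\big)_{j\ge0},\qquad k\ge0,$$
have the following properties.

- (a) If a polynomial in finitely many $t_{ik}$ is a harmonic sequence, then it is a constant sequence.
- (b) Finitely many nonconstant $t_{ik}$, pairwise distinct up to sign, are linearly independent modulo harmonic sequences.

If $Y$ is connected, one can take $N=1$ and any $\bar x\in Y$.

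*Proof.* We show that an algebraic relation among the exponentials of the $v_i\circ T^k$ would repeat at all later times, and so would produce more relations than Theorem 1 allows.

*Step 1: a ring on which the shift acts.* Take $\mathcal M$ and $Y_0$ from Lemma 1. Let $\mathcal O$ be the ring of analytic functions on $\mathbb R^n$, and $\mathfrak p$ the ideal of those vanishing on $\mathcal M$. By minimality, $Y_0\cap T^{-N}(Y_0)\neq\emptyset$ for some $N\ge1$. If $g\in\mathfrak p$, then $g\circ T^N$ vanishes on this relatively open set. Hence $g\circ T^N\in\mathfrak p$.

Let $X'\subseteq Y$ be minimal for $T^N$. The sets $T^k(X')$, $0\le k<N$, are minimal for $T^N$, so any two are equal or disjoint. Their union is closed and $T$-invariant, and therefore equals $Y$. Thus they are open and closed in $Y$. Let $X$ be one of them that meets $Y_0$, and take $\bar x\in X\cap Y_0$.

Every $g\in\mathfrak p$ vanishes at all points $T^{jN}\bar x$, and hence on $X$. Conversely, if $g$ vanishes on $X$, then $g\in\mathfrak p$ by Lemma 1. The elements of $\mathcal R=\mathcal O/\mathfrak p$ can therefore be viewed in three equivalent ways: as analytic functions on $\mathcal M$, as continuous functions on $X$, or as sequences $(g(T^{jN}\bar x))_{j\ge0}$.

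The first view shows that $\mathcal R$ is an integral domain. The second shows that $\phi g=g\circ T^N$ is an isometry of $\mathcal R$ for the supremum norm on $X$. In particular, $\phi$ is injective and extends to the fraction field. If $Y$ is connected, then $X=Y$, and these statements remain true with $N=1$ and any $\bar x\in Y$.

*Step 2: harmonic elements.* Let $\mathcal E\subseteq\mathcal R$ consist of the elements annihilated by a nonzero polynomial in $\phi$. An isometry of a finite-dimensional complex normed space is diagonalizable, with eigenvalues of modulus one. Hence $\mathcal E$ is spanned by the elements $\chi\in\mathcal R$ whose sequences have the form $(\lambda^j)_{j\ge0}$ with $|\lambda|=1$.

These elements form a multiplicative group, the inverse being the conjugate. The group is torsion-free, because in the domain $\mathcal R$ the equation $\chi^m=1$ forces $\chi$ to be constant. So any finitely many elements of $\mathcal E$ are Laurent polynomials in some multiplicatively independent $\chi_1,\dots,\chi_q$. By Kronecker's theorem, $(\chi_1,\dots,\chi_q)$ maps $X$ onto the $q$-dimensional torus.

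Let $\mathbb K$ be the fraction field of $\mathcal E$. We claim that, if $h_1,\dots,h_d\in\mathcal E$ are $\mathbb Q$-linearly independent modulo constants, then
$$e^{h_1},\dots,e^{h_d}\ \text{ are algebraically independent over }\mathbb K.\tag{4}$$
Indeed, a relation involves finitely many elements of $\mathcal E$. By the surjectivity just noted, it gives a polynomial relation among the functions $e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_q},e^{\tilde h_1(\theta)},\dots,e^{\tilde h_d(\theta)}$ on $\mathbb R^q$, where $\tilde h_a$ is the trigonometric polynomial representing $h_a$.

The $q+d$ functions $\mathrm i\theta_b$ and $\tilde h_a$ are $\mathbb Q$-independent modulo constants, and their Jacobian has rank $q$. Theorem 1 gives transcendence degree at least $2q+d$ for a field that is generated by the $2q+d$ elements $\theta_b$, $e^{\mathrm i\theta_b}$, $e^{\tilde h_a}$. These elements are therefore algebraically independent, which proves (4).

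*Step 3: counting relations.* Put $v_{ik}=v_i\circ T^k\in\mathcal R$. Their rational span modulo constants is a module over the principal ideal domain $\mathbb Q[z]$, with $z$ acting as $\phi$. It is generated by the $v_{ik}$ with $k<N$. By the structure theorem, it has a $\mathbb Q$-basis
$$h_1,\dots,h_d,\qquad \phi^jg_a\quad(j\ge0,\ 1\le a\le d'),\tag{5}$$
where the $h_a$ span the torsion submodule. We represent the $h_a$ and $g_a$ by rational combinations of the $v_{ik}$. They are then real-valued, and $h_a\in\mathcal E$.

We claim that the exponentials of the elements (5) are algebraically independent over $\mathbb K$. Suppose there is a relation, with coefficients in $\mathbb C(\chi_1,\dots,\chi_q)$. Let $\mathbb F$ be generated over this field by the exponentials of all rational combinations of the $h_a$. Then $\phi(\mathbb F)\subseteq\mathbb F$, and $\operatorname{trdeg}\mathbb F$ is finite.

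Order the elements $z_{ja}=\exp(\phi^jg_a)$ lexicographically in $(j,a)$. By (4), the relation makes some $z_{j_0a_0}$ algebraic over the field generated by $\mathbb F$ and its predecessors. Applying powers of $\phi$ shows that the same holds for $z_{ja_0}$, for every $j\ge j_0$. Thus the fields $\mathbb F_J=\mathbb F(z_{ja}:j<J)$ satisfy
$$\operatorname{trdeg}\mathbb F_J\le(d'-1)J+O(1)\qquad\text{as }J\to\infty.\tag{6}$$

Since $\phi v_{ik}=v_{i,k+N}$, there is an integer $L$, independent of $J$, with two properties:

- each $\phi^jg_a$ with $j<J$ is a rational combination of the $v_{ik}$ with $k<(J+L)N$;
- each of these $v_{ik}$ is, up to a constant, a rational combination of the $h_a$ and of the $\phi^jg_a$ with $j<J+2L$.

By the second property, $\tanh v_{ik}$ is algebraic over $\mathbb F_{J+2L}$ for $k<(J+L)N$. By Definition 4 and induction on $k$, each $v_{ik}$ is a polynomial in the coordinates $x_1,\dots,x_n$ and in the $\tanh v_{i'k'}$ with $k'\le k$.

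Hence the $d'J$ functions $\phi^jg_a$ with $j<J$, and their exponentials, are algebraic over $\mathbb F_{J+2L}(x_1,\dots,x_n)$. Theorem 1 on $\mathcal M$ and (6) yield
$$d'J\le(d'-1)J+O(1),$$
which is false for large $J$. This proves the claim.

*Step 4: conclusion.* Lemma 2 now applies to any finite family of the $v_{ik}$. An element of $\mathcal R$ whose sequence is harmonic lies in $\mathcal E\subseteq\mathbb K$, so Lemma 2(a) gives (a). By (a), a harmonic linear combination of the $t_{ik}$ is constant, and Lemma 2(b) then gives (b). ∎

## IV. An internal model principle for δISS control systems

In this section, (2) denotes a δISS closed loop with input $r$ and output $e$. We first describe the elementary ways in which neuron signals can be related.

**Definition 5.** A *copy pattern* declares each tanh neuron $i$ to be one of the following:

- a *leader*;
- a *copy*, $\tau_i=\pm\sigma^{k_i}\tau_j$, of a leader $j$, with $k_i\in\mathbb Z$;
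- *frozen* at a value $\tanh\bar v_i$.

Let $\Pi(z)$ be the $\nu\times\nu$ matrix whose $i$-th row is, respectively, the $i$-th unit row, $\pm z^{k_i}$ times the $j$-th unit row, or zero. Put $\bar v_i=0$ for neurons that are not frozen, and $\bar\tau=\tanh\bar v$. The pattern then reads
$$\tau=\Pi(\sigma)\tau+\bar\tau.\tag{7}$$
When $\sigma\tau=\tanh v$, this is equivalent to $v=\Pi(\sigma)v+\bar v$.

Now remove the equation $\tau^+=\tanh v$ and treat $\tau$ as an input. What remains is an affine system, which is stable by Proposition 1. On bounded signals defined on $\mathbb Z$ it gives
$$\begin{bmatrix}e\\ v-\Pi(\sigma)v-\bar v\end{bmatrix}=M(\sigma)\tau+M_r(\sigma)r+m_0.\tag{8}$$
Here $m_0$ is a constant vector, and $M(z)$, $M_r(z)$ are rational matrices without poles on the unit circle.

**Theorem 3.** Consider a δISS closed loop in class (1).

(a) Let $r(k)=\sum_\lambda r_\lambda\lambda^k$ be quasi-periodic. Then $e(k)\to0$ if and only if some copy pattern satisfies
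$$M(z)\Pi(z)\equiv0,\qquad M_r(\lambda)r_\lambda=0\ \ (\lambda\neq1),\qquad M(1)\bar\tau+M_r(1)r_1+m_0=0.\tag{9}$$

(b) The error tends to zero for all constant references in some nonempty open set if and only if some copy pattern satisfies
$$M(1)\Pi(1)=0,\qquad M_r(1)=0,\qquad M(1)\bar\tau+m_0=0.\tag{10}$$
In this case it tends to zero for all constant references.

*Proof. Sufficiency.* Assume (9). Let $\mathcal X$ be the set of sequences $\tau:\mathbb Z\to[-1,1]^\nu$ satisfying (7). It is nonempty, convex, and compact in the product topology. For $\tau\in\mathcal X$ the right-hand side of (8) vanishes, so $e=0$ and $v=\Pi(\sigma)v+\bar v$.

Hence $\tau\mapsto\sigma^{-1}\tanh v$ maps $\mathcal X$ into itself. It is continuous because the impulse responses are summable, so it has a fixed point by the Schauder–Tychonoff theorem. This fixed point defines a bounded solution with $e=0$, which is the steady state by Proposition 1. Under (10), the same argument applies to constant sequences, for every constant $r$.

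*Necessity in (a).* Let $r(k)=\varrho(k\omega)$, and let $x^*(\theta)$ be the value at time zero of the steady state for the input $\varrho(\theta+k\omega)$. By Proposition 1, $x^*$ is continuous. Append linear neurons generating the sines and cosines of $\theta+k\omega$. The graph of $x^*$ is then a connected minimal set of an autonomous gated network, and $e$ vanishes on it.

Theorem 2 applies with $N=1$. By density, identities between steady-state signals that hold for large $k$ hold on all of $\mathbb Z$.

Declare frozen the neurons that are constant in steady state. Group the others by equality up to sign and shift, and choose one leader in each group. The shifts of the leaders are pairwise distinct up to sign. Indeed, $\sigma^k\tau_j=\pm\tau_j$ with $k\ne0$ would make $\tau_j$ periodic, hence harmonic, hence constant by Theorem 2(a). For this pattern, (8) becomes
$$0=M(\sigma)\Pi(\sigma)\tau+M(1)\bar\tau+M_r(\sigma)r+m_0.\tag{11}$$

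Let $p(z)=\det(zI-A_{11})$. Then $pM\Pi$ is a Laurent polynomial matrix whose nonzero columns correspond to leaders. By (11), $(pM\Pi)(\sigma)\tau$ is harmonic. Theorem 2(b) gives $M\Pi\equiv0$. The remaining conditions in (9) follow by comparing frequencies in (11).

*Necessity in (b).* Apply Lemma 1 to the graph of the continuous equilibrium map over the given open set. The equilibrium equations and $e=0$ then hold on all of $\mathcal M$. The projection of $\mathcal M$ on the reference space contains an open set, so it is a submersion somewhere by Sard's theorem. We thus obtain equilibria with zero error that depend analytically on $r$ in a ball of $\mathbb R^l$.

Among the functions $v_i(r)$, choose a basis $\psi_1,\dots,\psi_d$ of their rational span modulo constants. Since $I-A_{11}$ is invertible, each $v_i$ is affine in $(\tau,r)$, and so it is algebraic over $\mathbb C(r,e^\psi)$.

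Choose numbers $\kappa_j$ such that the $\psi_b$ and the $l$ scaled coordinates $\kappa_jr_j$ are $\mathbb Q$-independent modulo constants. Each successive choice excludes only countably many values. By Theorem 1, the $d+2l$ functions $r_j$, $e^{\kappa_jr_j}$, $e^{\psi_b}$ are algebraically independent. Lemma 2 therefore applies with $\mathbb K=\mathbb C(r)$.

Freeze the neurons that do not depend on $r$, and group the others by equality up to sign. Then (11) holds on the ball with $\sigma$ replaced by $1$, and Lemma 2 gives (10). ∎

Theorem 3 shows that the linear neurons must cancel the contribution of each group of copies separately. Consider a tanh neuron that is neither frozen nor duplicated. For constant references, the linear transfer function from it to the error must vanish at $z=1$, as it does under integral action. For a quasi-periodic reference, that transfer function must vanish identically.

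Condition (9) is homogeneous in each $r_\lambda$ with $\lambda\ne1$. Hence a δISS loop that tracks one aperiodic sinusoid also tracks all its scalar multiples and phase shifts. Part (b) has the following consequence.

**Corollary 1.** Suppose that one output of plant (3) is bounded above or below over the plant equilibria. Then no controller in class (1) yields a δISS loop with zero steady-state error on a nonempty open set of constant references.

*Proof.* By Theorem 3(b), every $r\in\mathbb R^l$ would be an equilibrium output. ∎

For tanh and linear neurons, the obstruction of [1, Proposition 15] is thus not specific to the explicit integrator, and a feedforward compensator cannot remove it. The choice of activation does matter. With a hard saturation to $[-1,1]$, the compensator $u^+=\operatorname{sat}(u+r-\tanh u)$ is δISS and inverts $\tanh$ exactly for $|r|\le\tanh1$.

## V. Limitations on the tracking of aperiodic references

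No stability is assumed in this section. Suppose that a gated closed loop with harmonic reference $r$ has a bounded solution along which an error signal tends to zero. Append linear neurons generating $r$, and take a minimal set $Y$ in the limit set of this solution.

Every solution in $Y$ has identically zero error. It is driven by a limit of shifts of $r$, which has the form
$$\bar r(k)=\sum_\lambda\mu_\lambda r_\lambda\lambda^k,\qquad|\mu_\lambda|=1.\tag{12}$$
We call *limit solution* the one starting at the point $\bar x$ given by Theorem 2.

### A. Outputs read from tanh neurons

**Theorem 4.** Let the closed loop be a gated network with harmonic reference. Suppose that a plant output $y_{s,i}(k+1)$ is a polynomial in $\tanh v(k)$ alone, and that the corresponding entry $r_i$ of the reference is aperiodic. Then no bounded solution satisfies $y_{s,i}(k)-r_i(k)\to0$.

*Proof.* Otherwise, along the limit solution, each sequence $(\bar r_i(k+1+jN))_{j\ge0}$ is a polynomial in the sampled neuron signals. It is harmonic, hence constant by Theorem 2(a). So $\bar r_i$ is periodic, contradicting (12). ∎

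The theorem applies to plant (3) with $C_1=0$. It applies to tanh echo state networks without input feedthrough, to neural autoregressive models of any depth read out from a tanh layer, and to LSTM models read out from their hidden state. The amplitude of the reference may be arbitrarily small. The controller may be any gated network, even one containing linear oscillators and an exact model of the plant.

### B. Plants with linear neurons

When $C_1\neq0$, exact tracking can be possible by copying neurons, as Section VII shows. We now prove that it is not robust. Here the blocks $A_{ij}$ and $B_i$ are those of the plant.

**Definition 6.** A harmonic reference *excites the tanh neurons* of the plant if, for some frequency $\lambda$ that is not a root of unity, the equations
$$(A_{11}-\lambda I)\hat\xi+B_1\hat u=0,\qquad A_{21}\hat\xi+B_2\hat u=0,\qquad C_1\hat\xi=r_\lambda\tag{13}$$
have no complex solution.

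In words, that harmonic cannot reach the output while bypassing all tanh neurons. This holds, for instance, whenever the first two equations force $\hat\xi=0$. That is the generic case if the plant has at least as many tanh neurons as inputs.

**Theorem 5.** Fix a controller in class (1) and all parameters of plant (3) except $C_2$. There is a finite set $\mathcal F\subset\mathbb R^l$, independent of the reference, with the following property. If a harmonic reference excites the tanh neurons and some bounded solution satisfies $e(k)\to0$, then
$$C_2\,\epsilon\in\mathcal F\quad\text{for some nonzero }\epsilon\in\{-1,0,1\}^{\nu_s}.\tag{14}$$
In particular, $C_2$ lies in a fixed finite union of proper affine subspaces.

*Proof.* Along the limit solution, $y_s=\bar r$. This solution therefore also solves the system obtained by feeding the controller with $\bar r$ in place of $y_s$. That system is in class (1), and its matrices do not depend on $C_2$.

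Let $\tau\in\mathbb R^\nu$ be its tanh neurons, and let $p(z)=\sum_{j=0}^{n_1}p_jz^j$ be the characteristic polynomial of its linear block. By the Cayley–Hamilton theorem, $p(\sigma)\xi_s$ is a harmonic sequence plus a linear combination of $\tau,\sigma\tau,\dots,\sigma^{n_1}\tau$. Applying $p(\sigma)$ to $\bar r=C_1\xi_s+C_2\tau_s$, we find that
$$\sum_{j=0}^{n_1}\big(p_jC_2\,\tau_s(k+j)+L_j\,\tau(k+j)\big)\quad\text{is harmonic in }k,\tag{15}$$
with matrices $L_j$ independent of $C_2$ and of the reference. Let $j_0$ be the least index with $p_{j_0}\ne0$, and define
$$\mathcal F=\Big\{-p_{j_0}^{-1}\textstyle\sum_jL_j\epsilon_j\ :\ \epsilon_j\in\{-1,0,1\}^\nu\Big\}.$$

For $k\ge1$, call $(\tau_i(k+jN))_{j\ge0}=t_{i,k-1}$ the sample of neuron $i$ at offset $k$. Suppose that a plant neuron has a nonconstant sample $t$ at an offset larger than $n_1$.

No neuron can have samples equal to $\pm t$ at two distinct offsets congruent modulo $N$. Otherwise $t$ would be periodic, hence constant by Theorem 2(a). So there is a largest offset $k^*>n_1$ at which some plant neuron has sample $\pm t$.

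Sample (15) at the times $k^*-j_0+jN$, $j\ge0$. By Theorem 2(b), the total coefficient of $t$ is zero. Among the terms containing $C_2$, those with index below $j_0$ vanish, and those with index above $j_0$ do not contain $t$. Hence
$$p_{j_0}C_2\epsilon+\sum_jL_j\epsilon_j=0,$$
where the vectors $\epsilon\neq0$ and $\epsilon_j$ record the signs with which $t$ occurs. This is (14).

It remains to exclude the case in which no such $t$ exists. Then $\tau_s$ is eventually $N$-periodic, and so is $v_s=\operatorname{artanh}(\sigma\tau_s)$. Take $\lambda$ from Definition 6, and apply the averages $J^{-1}\sum_{k<J}\lambda^{-k}(\cdot)$ to the plant equations.

Along a subsequence, the averages of the bounded signals $\xi_s$ and $u_s$ converge. Those of $\tau_s$, of $v_s$, and of the biases tend to zero, and that of $\bar r$ tends to $\mu_\lambda r_\lambda$. Dividing the limits by $\mu_\lambda$ gives a solution of (13), a contradiction. ∎

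## VI. Controller design with δISS and zero steady-state error

For constant references, robust tracking can be achieved. We determine when, under the following assumption.

**Assumption 1.** Plant (3) has $l$ inputs, and there is a matrix $K$ such that the feedback $u_s=Kx_s+u_0$ makes it exponentially δISS with respect to $u_0$.

For an exponentially δISS plant one can take $K=0$. A suitable $K$ is also obtained whenever the linear matrix inequality in [1, Proposition 11] is feasible.

At an equilibrium $(x_s,u_s)$ of the plant, let $\Lambda$ be the diagonal matrix of the slopes of the activation functions.

**Theorem 6.** Under Assumption 1, the following statements are equivalent.

(i) Some controller in class (1) yields an exponentially δISS loop with zero steady-state error on a nonempty open set of constant references.

(ii) Over all equilibria of the plant,
$$\inf\left|\det\begin{bmatrix}\Lambda A_s-I&\Lambda B_s\\ C_s&0\end{bmatrix}\right|>0.\tag{16}$$

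(iii) There are a controller in class (1) and $\delta>0$ with the following property. Consider any perturbed plant
$$x_s^+=f_s(A_sx_s+B_su_s+b_s)+\Delta_x(x_s,u_s),\qquad y_s=C_sx_s+\Delta_y(x_s),$$
where the $C^1$ maps $\Delta_x,\Delta_y$ and their derivatives are bounded by $\delta$. Then the loop is exponentially δISS, and $e(k)\to0$ for every constant $r\in\mathbb R^l$.

*Proof.* Put $A_K=A_s+B_sK$ and $F(x,u_0)=f_s(A_Kx+B_su_0+b_s)$. By Proposition 2, the static characteristic $\pi(u_0)=C_sx^*(u_0)$ is analytic and Lipschitz.

A column operation and a Schur complement show that the determinant in (16) equals $\det(\Lambda A_K-I)\det\pi'(u_0)$. The spectral radius of $\Lambda A_K$ is at most $\rho<1$, so the first factor is bounded and bounded away from zero. Since $\pi'$ is bounded, (16) holds if and only if $(\pi')^{-1}$ exists and is bounded. By Hadamard's global inverse function theorem,
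$$\text{(16) holds}\iff\pi\text{ is a bijection of }\mathbb R^l\text{ with Lipschitz inverse}.\tag{17}$$

The implication (iii)⇒(i) is immediate.

*(i)⇒(ii).* At the closed-loop equilibrium, $u_s-Kx_s=\varphi(r)$ with $\varphi$ analytic and Lipschitz. The identity $\pi(\varphi(r))=r$ holds on an open set, hence everywhere. So $\varphi$ is a local diffeomorphism and $\|r-r'\|\le c\|\varphi(r)-\varphi(r')\|$. Its image is therefore open and closed, and equals $\mathbb R^l$. Thus $\varphi=\pi^{-1}$, and (17) applies.

*(ii)⇒(iii).* The idea is to use an approximating network only to speed up the solution of an exact equation, so that the approximation error does not move the equilibrium.

*Step 1: the target equation.* Partition $F$ as in (2). By Proposition 1, $I-A_{11}$ is invertible. The map $\pi$ differs by a bounded function from the linear map $G_0=C_1(I-A_{11})^{-1}B_1$, so $G_0$ is invertible by (17).

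Given $r$ and a disturbance $w=(w_1,w_2,w_3)$, we seek $x=(\xi,s+w_2)$ and $u_0$ such that
$$x=F(x,u_0)+(w_1,w_2),\qquad C_sx+w_3=r.\tag{18}$$
The rows of the linear neurons and of the output determine $\xi$ and $u_0=U(s,r,w)$ as affine functions of $(s,r,w)$. The remaining rows take the form
$$s=\tanh(Ws+Gr+Lw+g).\tag{19}$$
Put $\zeta=\tanh(Gr)$. By the addition formula for $\tanh$, the residual of (19) is, entrywise,
$$R(s,\zeta,w)=s-\frac{\tanh(Ws+Lw+g)+\zeta}{1+\zeta\tanh(Ws+Lw+g)}.$$
This function is smooth on a neighbourhood of the set where $\zeta\in\mathcal B=[-1,1]^{\nu_s}$. Let $Z\subseteq\mathcal B$ be the closure of $\{\tanh(Gr):r\in\mathbb R^l\}$.

*Step 2: an error bound.* Let $w=0$, and let $s^*(r)$ be the tanh part of $x^*(\pi^{-1}(r))$, which solves (19). For arbitrary $s$, the pair $(x,u_0)$ defined above satisfies $x-F(x,u_0)=(0,R)$ and $C_sx=r$.

Proposition 2 gives $\|x-x^*(u_0)\|\le c\|R\|$, and hence $\|r-\pi(u_0)\|\le c\|R\|$. By (17), $\|u_0-\pi^{-1}(r)\|\le c\|R\|$. Since $x^*$ is Lipschitz, $\|s-s^*(r)\|\le c\|R\|$, with $c$ independent of $s$ and $r$. Passing to limits, for every $\zeta_0\in Z$ we find $s_0\in\mathcal B$ with
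$$R(s_0,\zeta_0,0)=0,\qquad\|s-s_0\|\le c\|R(s,\zeta_0,0)\|\quad\text{for all }s.\tag{20}$$

*Step 3: a preconditioner.* Fix $\zeta_0\in Z$ and write $R_0(s)=R(s,\zeta_0,0)$. There is a smooth matrix function $Q_0$ with $Q_0(s)R_0(s)=s-s_0$ for all $s$.

To construct it, write $R_0(s)=H(s)(s-s_0)$ with $H$ smooth. The matrix $H(s_0)$ is invertible by (20), so near $s_0$ we can take $H(s)^{-1}$. Away from $s_0$, we can take $(s-s_0)R_0^T/\|R_0\|^2$. A partition of unity joins the two choices.

For any $\varepsilon>0$, the derivative $\partial_s[Q_0(s)R(s,\zeta,0)]$ is within $\varepsilon$ of $I$ for all $s\in\mathcal B$ and all $\zeta$ near $\zeta_0$. Since $Z$ is compact, a finite partition of unity in $\zeta$ gives a smooth $Q(s,\zeta)$ such that
$$\big\|\partial_s[Q(s,\zeta)R(s,\zeta,0)]-I\big\|\le\varepsilon\quad\text{on }\mathcal B\times Z.\tag{21}$$

*Step 4: an exact contracting solver.* Networks with one hidden tanh layer are dense in the $C^1$ norm on compact sets [18, Theorem 4.1]. Let $\mathcal N(s,\zeta,a)$ be such a network approximating $WQ(s,\zeta)a$ on $\mathcal B\times\mathcal B\times2\mathcal B$. With $\zeta=\tanh(Gr)$, define
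$$\Phi(s,r,w)=\tanh\!\Big(Ws+Gr+Lw+g-\mathcal N\big(s,\zeta,R(s,\zeta,w)\big)+\mathcal N(s,\zeta,0)\Big).$$

Take $\varepsilon$ and the approximation error small. By (21), the $s$-derivative of the argument of $\tanh$ then has norm at most $1/4$ on $\mathcal B\times Z$ when $w=0$. By compactness, there is $\delta_0>0$ such that
$$\|\partial_s\Phi(s,r,w)\|\le\tfrac12\qquad\text{for all }s\in\mathcal B,\ r\in\mathbb R^l,\ \|w\|\le\delta_0.\tag{22}$$

By Brouwer's theorem, (19) has a solution in $\mathcal B$. At that point $R=0$ and the two terms containing $\mathcal N$ cancel, so it is a fixed point of $\Phi$. Hence, for $\|w\|\le\delta_0$, the unique fixed point of $\Phi(\cdot,r,w)$ solves (19) exactly.

*Step 5: the controller.* Consider
$$\begin{aligned}\hat x^+&=f_s(A_sx_s+B_su_s+b_s),& \hat d^{\,+}&=y_s-C_sx_s,\qquad w=(x_s-\hat x,\ \hat d\,),\\ s(k+3)&=\Phi(s(k),r(k),w(k)),& u_s&=Kx_s+U(s,r,w).\end{aligned}\tag{23}$$
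The recursion for $s$ is realized in class (1) by three consecutive layers. The first stores $s,r,w$ in linear neurons and computes $\zeta$ and the right-hand side of (19). The second passes on $s,r,w$ and computes the hidden units of both copies of $\mathcal N$. The third computes the new $s$, so that $s(k)\in\mathcal B$ for $k\ge1$.

For the unperturbed plant, $w(k)=0$ for all $k\ge1$, from every initial state. After this first step, which is Lipschitz, the loop reduces to the solver in series with the system $x_s^+=F(x_s,u_0)$. The solver is globally Lipschitz and satisfies (22), so it is exponentially δISS. By Proposition 2(1), so is the loop.

The maps $\Delta_x$ and $\Delta_y$ enter the closed-loop state equation additively. By Proposition 2(3), the perturbed loop is exponentially δISS for small $\delta$.

At its equilibrium, $w=(\Delta_x,\Delta_y)$, so $\|w\|\le\delta_0$ for small $\delta$. By Step 4, (18) holds for some $x$ and for the applied value of $u_0$. The plant state satisfies the same equation, $x_s=F(x_s,u_0)+(w_1,w_2)$. For small $\delta$, this equation has only one solution, by Proposition 2(2)–(3). Therefore $x_s=x$ and $y_s=C_sx+w_3=r$. ∎

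For a linear plant, (16) is Davison's condition of no transmission zero at $z=1$. Theorem 6 shows that its uniform version is the exact requirement for the RNN plants of Assumption 1.

## VII. An illustrative example

Consider the plant
$$\xi_s^+=u_s,\qquad\tau_s^+=\tanh\xi_s,\qquad y_s=\xi_s+a\,\tau_s,\tag{24}$$
which is exponentially δISS for every $a\in\mathbb R$.

**Constant references.** The determinant in (16) is $1+a\kappa$, where $\kappa=1-\tanh^2\xi_s$ ranges over $(0,1]$. By Theorem 6, exponential δISS and offset-free tracking can be achieved together if and only if $a>-1$.

For $a\ge1$, no loop with an explicit integrator $\eta^+=\eta+e$ satisfies the condition of [1, Theorem 2]. That condition would imply stability after replacing the plant's $\tanh$ by the linear function of slope $-1/a$. With this replacement and $r=0$, however, the quantity $\eta-a\tau_s$ is conserved.

**Sinusoidal references.** Let $r(k)=\cos(\omega k)$ with $\omega/\pi$ irrational. For $|\hat a|<1$, the controller
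$$\xi_c^+=r,\qquad\tau_c^+=\tanh u_s,\qquad u_s=2\cos(\omega)\,r-\xi_c-\hat a\,\tau_c$$
gives an exponentially δISS loop. Its tanh neuron is a copy of the plant's, since $\tau_c(k)=\tau_s(k+1)$ for $k\ge1$. Consequently,
$$e(k)=(\hat a-a)\,\tau_s(k)\qquad(k\ge2),$$
and tracking is exact when $a=\hat a$.

One might expect a larger network, using feedback from $e$, to remove the need to know $a$. Theorem 5 rules this out. The second equation in (13) forces $\hat\xi=0$, so the reference excites the tanh neuron. Every controller in class (1) therefore achieves $e(k)\to0$ along a bounded solution for at most finitely many values of $a$.

## VIII. Conclusions

We have characterized exact tracking of quasi-periodic references, and of open sets of constant references, in δISS loops of tanh and linear neurons. Along bounded trajectories, aperiodic sums of sinusoids cannot be tracked by outputs read from tanh neurons alone. They cannot be tracked robustly when they excite the plant's tanh neurons. Under Assumption 1, constant references can be tracked robustly, with global exponential δISS, exactly when the uniform rank condition (16) holds.

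The negative results concern zero error and do not exclude small errors. They do not cover piecewise-linear activations. Theorem 6 uses the plant state and gives no bound on the size of the controller. Lower bounds on the error in terms of network size and weights, and an output-feedback version of Theorem 6, remain open.

## Appendix

*Proof of Proposition 1.* Choose $\eta$ outside the kernels of all nonzero rows of the matrices $A_{21}A_{11}^k$, $k\ge0$. With zero input, compare the solutions starting at $(\xi,\tau)=(a\eta,0)$ and $(a\eta+\eta',0)$. In each solution, $v_i(k)$ is the $i$-th entry of $A_{21}A_{11}^k\xi(0)$ plus an affine function of the bounded vectors $\tau(0),\dots,\tau(k)$.

We show by induction on $k$ that the difference between the two values of $\tau(k)$ tends to zero as $a\to\infty$. If the $i$-th row of $A_{21}A_{11}^k$ is nonzero, both values of $v_i(k)$ diverge with the same sign. If it is zero, their difference tends to zero by the induction hypothesis. In either case, the claim follows for $\tau_i(k+1)$.

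The state difference therefore tends to $(A_{11}^k\eta',0)$. Hence $\|A_{11}^k\eta'\|\le\beta(\|\eta'\|,k)$ for every $\eta'$, and $A_{11}$ is Schur stable.

For a bounded input, solutions starting from zero are then bounded uniformly in the initial time. Letting the initial time tend to $-\infty$ along a subsequence gives a bounded solution on $\mathbb Z$. Uniqueness, attractivity, and continuity follow from Definition 1. ∎

*Proof of Proposition 2.* Exponential δISS implies that, for some $N$, all $N$-step maps are contractions in the initial state with factor $1/2$. Conversely, suppose that they are contractions with a common factor below one. Changing the input one sample at a time gives, for some $\rho<1$,
$$\|x_1(k)-x_2(k)\|\le c\rho^k\|x_1(0)-x_2(0)\|+c\sum_{j<k}\rho^{k-j}\|u_1(j)-u_2(j)\|.$$
This implies exponential δISS. Combining two such estimates gives (1).

For constant $u$, the contraction principle gives a unique equilibrium, and
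$$\|x-x^*(u)\|\le2\|x-F^N(x,u)\|\le c\|x-F(x,u)\|.$$
Lipschitz dependence follows from Definition 1. The Jacobian at the equilibrium has spectral radius at most $\rho$, so analyticity follows from the implicit function theorem. This proves (2).

In class (1), the first and second derivatives of $F$ are bounded. If $\Delta$ and its derivative are bounded by $\delta$, the $N$-step trajectories and their Jacobians change by $O(\delta)$, uniformly in the initial state and the input. The $N$-step maps remain contractions for small $\delta$, which proves (3). ∎

*Proof of Lemma 1.* Among the connected analytic manifolds containing a nonempty relatively open subset $Y_0$ of $Y$, choose $\mathcal M$ of least dimension. Suppose that an analytic $g\not\equiv0$ on $\mathcal M$ vanishes on a nonempty relatively open $Y_1\subseteq Y_0$. We may take $g$ real-valued.

Its order of vanishing is finite at every point. Let $j\ge1$ be the least order on $Y_1$, attained at $y$. In a chart around $y$, some partial derivative $g'$ of order $j-1$ has nonzero differential at $y$, and it vanishes on $Y_1$ near $y$. A connected piece of $\{g'=0\}$ is then a manifold of smaller dimension containing a neighbourhood of $y$ in $Y$. This is a contradiction. ∎

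*Proof of Lemma 2.* Choose a common denominator $D$ of the rational coefficients, and put $Z_b=e^{\psi_b/D}$. These functions are algebraically independent over $\mathbb K$. In multi-index notation,
$$\tanh v_\alpha=1-\frac{2}{1+\gamma_\alpha Z^{n_\alpha}},\qquad\gamma_\alpha>0,\quad n_\alpha\in\mathbb Z^d.$$

(a) A polynomial in these functions is a quotient $P_1(Z)/P_2(Z)$ of complex polynomials. If it equals $\kappa\in\mathbb K$, comparing coefficients in $P_1=\kappa P_2$ gives $\kappa\in\mathbb C$.

(b) A linear relation is an identity of rational functions in the indeterminates $Z_b$. Each $n_\alpha$ is nonzero. Choose $\mu\in\mathbb Z^d$ not orthogonal to any nonzero vector among the $n_\alpha$ and the $n_\alpha\pm n_{\alpha'}$. After changing the sign of some $v_\alpha$, we have $m_\alpha=\mu^Tn_\alpha>0$, and the pairs $(m_\alpha,\gamma_\alpha)$ are distinct.

Substituting $Z_b=z^{\mu_b}$ gives a linear relation among $1$ and the functions $(1+\gamma_\alpha z^{m_\alpha})^{-1}$. If it is nontrivial, choose a term of the latter kind with nonzero coefficient and largest $m_\alpha$. This term has a pole at $z=\gamma_\alpha^{-1/m_\alpha}e^{\mathrm i\pi/m_\alpha}$.

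A term with $m_{\alpha'}\le m_\alpha$ can share this pole only if $m_{\alpha'}=m_\alpha$ and $\gamma_{\alpha'}=\gamma_\alpha$. The pole therefore cannot cancel, a contradiction. ∎
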